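# A Short Consistency Proof for Semi-Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-convex regression estimates an objective function that is convex in a decision and also depends on an observed state. Hannah, Powell and Dunson introduced the K-CAP estimator for this problem and gave conditions under which its fitted values and gradients are uniformly consistent. We give a short, self-contained proof of their theorem. Centering the responses at a kernel average of the objective lets one Chernoff bound control the states and the noise together. Describing each subset of the partition by a short list of observations makes that bound uniform. No kernel expansions, Vapnik–Chervonenkis theory or lemmas on regression trees are used, and the proof applies to arbitrary data-dependent convex partitions that meet the conditions.

**Key words.** adaptive partitioning; consistency; convex regression; kernel weights; sample compression

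**AMS subject classifications.** 62G08, 62G20, 90C15

## 1. Introduction

A decision maker who observes a state $s$ and then chooses a decision $x$ faces the problem

$$\min_{x\in\mathcal X}F(x\mid s).$$

When $F$ is known only through noisy records of earlier decisions, it must be estimated, preferably by a function that is convex in $x$. The Kernelized Convex Adaptive Partitioning (K-CAP) method of Hannah, Powell and Dunson [8] weights each record by the proximity of its state to $s$ and partitions the decision space. It then fits a hyperplane on each subset and returns the maximum of the hyperplanes.

The main theorem of [8], Theorem 3.1, asserts that these hyperplanes recover both $F(\cdot\mid s)$ and its gradient, uniformly over the subsets. There are two obstacles. First, the records come from states other than $s$, and in a slope estimate the resulting error is divided by a vanishing diameter. Second, the subsets are chosen after seeing the responses, and their number of faces grows with the sample size.

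We remove the first obstacle by comparing the fit with a kernel average of $F$ over states. Relative to this target, the state error has mean zero and can be treated as noise. We remove the second by counting lists of observations, since two disjoint convex hulls can be separated using $2p+2$ of their points, where $p$ is the dimension of $x$.

This paper provides 1) an elementary proof of the main theorem of [8], 2) short derivations of its consequences for estimation and optimization, one of which needs a correction, and 3) examples that explain how the hypotheses must be read. Section 2 reviews earlier work, Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Literature

### 2.1. Adaptive Partitioning

Consistency for data-dependent partitions was studied by Breiman et al. [4] and Nobel [10]. Chaudhuri et al. [5] treated piecewise polynomial fits and their derivatives. Hannah and Dunson [7] adapted that argument to convex regression, where the number of faces grows.

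The closest work is [8], which contains the only proof of the kernel-weighted theorem that we know. It approximates the inverse of the weighted design matrix and splits the error into four terms. Two are handled by kernel approximations and one by Taylor expansion. The last uses modified forms of Lemmas 12.26 and 12.27 of [4] and a Vapnik–Chervonenkis (VC) bound for polyhedra. More recently, Bettinger, Portier and Saumard [2] gave general uniform bounds for local averages over VC classes, without state weights or slopes.

From this literature we keep the standard device of conditioning on the decisions and taking a union bound over possible subsets.

### 2.2. Compression and Convex Geometry

Counting outcomes by the observations that determine them is the sample compression idea of Littlestone and Warmuth [9]. Separating two samples through the closest points of their convex hulls is familiar from support vector machines [1]. Our bound on the number of large neighboring subsets is the packing argument for fat objects of [11], and we verify fatness by the variance argument of [3]. Centering at a smoothed mean is the usual bias–variance split of kernel estimation. Our contribution is to combine these ideas so that they replace the machinery above.

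## 3. Semi-Convex Regression

Let $(x_i,s_i,y_i)_{i=1}^n$ be i.i.d., with $x_i\in\mathcal X\subset\mathbb R^p$, $s_i\in\mathcal S\subset\mathbb R^d$ and $\mathbb E[y_i\mid x_i,s_i]=F(x_i\mid s_i)$. We fix a query state $s$ and usually omit it from the notation. The Euclidean norm is written $|\cdot|$.

### 3.1. Kernel Weights

For a bandwidth $h=h_n$, the Gaussian and fixed window kernels are

$$K_h(t)=e^{-|t|^2/(2h^2)}\qquad\text{and}\qquad K_h(t)=\mathbf 1\{\|t\|_\infty\le h/2\}.$$

Either may be used throughout. Constant factors do not affect the fit, and coordinate bandwidths with bounded ratios change only the constants in the proof.

Call $s$ *regular* if

$$\liminf_{h\downarrow0}h^{-d}\,\mathbb P(\|s_1-s\|_\infty\le h/2)>0.$$

When the states have a density, almost every sampled state is regular, by the Lebesgue differentiation theorem. Every state is regular if, for example, $\mathcal S$ is a convex body on which the density is bounded away from zero.

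### 3.2. The K-CAP Estimator

K-CAP alternates between splitting a subset along a coordinate and replacing the subsets by the regions where each fitted hyperplane is largest. We break ties by index. Both operations produce a partition of $\mathcal X$ into disjoint convex sets $A_1,\dots,A_{K_n}$. This is the only property of the search that we use.

Put $C_k=\{i:x_i\in A_k\}$ and $n_k=|C_k|$. The fitted hyperplanes and the unpruned estimator are

$$(\alpha_k,\beta_k)\in\arg\min_{\alpha,\beta}\sum_{i\in C_k}K_h(s-s_i)(y_i-\alpha-\beta^Tx_i)^2,\qquad \bar F_n(x\mid s)=\max_k(\alpha_k+\beta_k^Tx).$$

### 3.3. Asymptotic Properties

Let $d_{nk}$ be the diameter of $A_k$, and let $\bar x_k$ be the mean of the decisions in it. Set

$$\Gamma_i=\begin{pmatrix}1\\(x_i-\bar x_k)/d_{nk}\end{pmatrix}\quad(i\in C_k),\qquad K^*=\max_k\frac1{n_k}\sum_{i\in C_k}\big(h^{-d}K_h(s-s_i)\big)^2.$$

The assumptions are numbered as in [8].

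- **A1.** $\mathcal X$ is compact and convex, $\mathcal S$ is compact, and $F$ and $\nabla_xF$ are continuous on $\mathcal X\times\mathcal S$.
- **A2.** For some $a>0$, $\mathbb E[e^{a|y_1-F(x_1\mid s_1)|}\mid x_1,s_1]$ is bounded.
- **A3.** The least eigenvalue $\lambda_n$ among the matrices $n_k^{-1}\sum_{i\in C_k}\Gamma_i\Gamma_i^T$ satisfies $\lim_{\lambda\downarrow0}\limsup_n\mathbb P(\lambda_n<\lambda)=0$.
- **A4.** $\max_kd_{nk}\to0$ in probability.
- **A5.** For some $m_n\to\infty$, with probability tending to one, every $k$ satisfies $n_k\ge m_nd_{nk}^{-1}(K^*)^{1/2}n^{1/2}\log n$.
- **A6.** $h\to0$ and $n^{1/2}h^d\to\infty$.
- **A7.** Decisions and states are drawn independently from distributions with densities, and the query state is regular.

Three points of interpretation should be recorded.

In A1, [8] asks for a Lipschitz function with two continuous derivatives in $x$. We need only one derivative, and we understand its continuity jointly in the decision and state. Joint continuity follows from the condition in [8] whenever the second derivatives are uniformly bounded, by the Arzelà–Ascoli theorem.

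In A5, the indices and the normalization of $K^*$ vary between occurrences in the manuscript version of [8] that we follow. We use the density normalization $h^{-d}K_h$ and maximize over subsets, as that paper does when setting its minimal subset size. Each subset is tested against its own diameter.

In A7, independence and local positivity are implicit in [8], whose proof integrates against the marginal state density with the decisions fixed and divides by that density at $s$. Section 4 shows what goes wrong under looser readings of these three assumptions.

**Theorem 3.1.** *Under A1–A7, the fitted hyperplanes are unique with probability tending to one, and*

$$\max_k\sup_{x\in A_k}|\alpha_k+\beta_k^Tx-F(x\mid s)|\to0,\qquad \max_k\sup_{x\in A_k}|\beta_k-\nabla_xF(x\mid s)|\to0$$

*in probability.*

No bound on the number of faces or on the decision density is assumed. Convexity of $F$ is needed only for the next two results.

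**Theorem 3.2.** *If A1–A7 hold and $F(\cdot\mid s)$ is convex, then $\sup_{x\in\mathcal X}|\bar F_n(x\mid s)-F(x\mid s)|\to0$ in probability.*

Let $\theta_n$ and $T_n$ be the minimum value and the set of minimizers of $\bar F_n(\cdot\mid s)$ on $\mathcal X$. Define $\theta^*$ and $T^*$ in the same way for $F(\cdot\mid s)$.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, $\theta_n\to\theta^*$ and $\sup_{x\in T_n}\operatorname{dist}(x,T^*)\to0$ in probability. If $T^*$ is a single point, the Hausdorff distance between $T_n$ and $T^*$ tends to zero in probability.*

Theorem 3.3 of [8] asserts Hausdorff convergence without uniqueness. That assertion fails, as shown in Section 4.3.

## 4. Examples

This section is not used in the proofs. In the counterexamples, unless stated otherwise, $x_i$ and $s_i$ are independent and uniform on $[0,1]$ and $[-1,1]$, the noise is independent standard normal, $F=0$, $s=0$, and the kernel is the fixed window. Those in Sections 4.1 and 4.2 test the hypotheses on specified partitions, which need not be the ones selected by the greedy search.

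### 4.1. Subset Sizes

On a fixed interval of length $\ell$ with $nh\ell\to\infty$, the fitted slope is conditionally normal with variance of order $(nh\ell^3)^{-1}$.

Take $h=n^{-2/5}$ and equal intervals with $\ell\sim n^{-1/5}$. Then A5 would hold with any bounded quantity in place of $K^*$, but the slopes are inconsistent.

Next take $h=n^{-1/10}$, one interval of length $n^{-1/3}$, and the others of length about $1/\log n$. Then A5 would hold with the largest diameter in place of $d_{nk}$, but the slope on the short interval is inconsistent.

Finally, if $K^*$ were computed separately on each subset, A5 would admit a subset in which all weights vanish.

These distinctions do not matter when $n_k\ge cn/\log n$, the regime of $O(\log n)$ subsets recommended in [8], and the decision density is bounded. Empirical and true distribution functions differ uniformly by $O_P(n^{-1/2})$ [6]. Applying this to the first coordinate gives $n_k/n\le O(d_{nk})+O_P(n^{-1/2})$, uniformly in $k$. Hence $\min_kn_kd_{nk}\ge c'n/\log^2n$ with probability tending to one. Together with A6, this implies (A.4) below, which is the only consequence of A5 that we use. In this regime A5 can be omitted altogether.

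### 4.2. Sampling and Smoothness

If $s_i=x_i$, the objectives $0$ and $F(x\mid t)=x-t$ generate the same data, so marginal densities alone do not suffice. If the state density vanishes near $s$, then $F(\cdot\mid s)$ can be changed without changing the data.

Smoothness for each state separately does not suffice either. The function $F(x\mid t)=|t|e^{-x/|t|}$, with $F(x\mid0)=0$, is jointly Lipschitz, and it is smooth and convex in $x$ for each $t$. Take $h=n^{-1/20}$ and equal intervals of length about $n^{-1/10}$. On the first interval, the derivative of the kernel average $f_h$ defined in Appendix A tends uniformly to $-1$. Inequality (A.6), with the oscillation of $f_h'$ on that interval in place of $\omega(\delta)$, shows that the fitted slope tends to $-1$. The true slope is $0$.

### 4.3. Optimal Sets

Let $F=0$ and use any partition rule that meets the assumptions. Given the decisions and states, each index set with a unique fit has a nondegenerate normal slope. There are finitely many index sets, so almost surely none of these slopes is zero. A maximum of finitely many nonconstant affine functions has exactly one minimizer on $[0,1]$. Since $T^*=[0,1]$, the Hausdorff distance is at least $1/2$ with probability tending to one.

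## 5. Conclusions and Future Directions

Consistency of K-CAP follows from one exponential bound, one count and the normal equations. Since the proof uses only convexity of the subsets, it also covers oblique splits and repeated refitting. As in [8], the conditions on the shape and diameter of the subsets are assumed. It would be useful to know when the greedy search satisfies them without enforcement.

## Appendix A. Proof of Theorem 3.1

Write $f=F(\cdot\mid s)$, and write $\langle z_i\rangle_C=|C|^{-1}\sum_{i\in C}z_i$ for an average over an index set. By A1, $F$ and $\nabla_xF$ have a common bounded, nondecreasing modulus of continuity $\omega$.

Rescale the weights by setting $\kappa=1/\mathbb EK_h(s-s_1)$ and $w_i=\kappa K_h(s-s_i)$. Both kernels are at least $e^{-d/8}$ when $\|t\|_\infty\le h/2$, so regularity of $s$ gives

$$0\le w_i\le\kappa,\qquad \mathbb Ew_i=1,\qquad \kappa=O(h^{-d}).\tag{A.1}$$

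Our target is the kernel average

$$f_h(x)=\mathbb E[w_1F(x\mid s_1)].$$

Its gradient $\mathbb E[w_1\nabla_xF(x\mid s_1)]$ also has modulus $\omega$. For each fixed $r>0$ we have $\kappa\sup_{|t|>r}K_h(t)\to0$, so $\limsup_n\mathbb E[w_1\omega(|s_1-s|)]\le\omega(r)$. Letting $r\downarrow0$ shows that

$$f_h\to f\quad\text{and}\quad\nabla f_h\to\nabla f\quad\text{uniformly on }\mathcal X.\tag{A.2}$$

Let $\mathbb P_x$ and $\mathbb E_x$ denote conditioning on $x_1,\dots,x_n$. Since states and decisions are independent, the variables

$$\xi_i=w_i-1,\qquad \eta_i=w_i\big(y_i-f_h(x_i)\big)$$

have mean zero under $\mathbb P_x$, and the pairs $(\xi_i,\eta_i)$ are independent. They satisfy the following form of Bernstein's inequality.

**Lemma A.1.** *There is a constant $B$, independent of $n$, with the following property. If a nonempty index set $C$ and numbers $|c_i|\le1$ and $0<r\le1$ depend only on the decisions, then for $Z=\xi$ or $Z=\eta$,*

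$$\mathbb P_x\big(|\langle c_iZ_i\rangle_C|>r\big)\le2\exp\Big(-\frac{r^2|C|}{4B\kappa}\Big).$$

*Proof.* We have $Z_i=w_iV_i-\mathbb E_x[w_iV_i]$, where $V_i=1$ or $V_i=y_i-f_h(x_i)$. By A2 and boundedness of $F$, there is $B\ge1/a$ with $\mathbb E[V_i^2e^{a|V_i|/2}\mid x_i,s_i]\le B$. For $|t|\le a/(2\kappa)$, the inequalities $e^u\le1+u+u^2e^{|u|}$ and $w_i^2\le\kappa w_i$ give

$$\mathbb E_xe^{tw_iV_i}\le1+t\,\mathbb E_x[w_iV_i]+B\kappa t^2.$$

Hence $\mathbb E_xe^{tZ_i}\le e^{B\kappa t^2}$. Apply Markov's inequality to $\exp(\pm t\sum_{i\in C}c_iZ_i)$ with $t=r/(2B\kappa)$. ∎

Next we count the possible subsets. Hold the decisions fixed. For an index set $C$, let $H(C)$, $\delta(C)$ and $\bar x_C$ be the convex hull, diameter and mean of its decisions. When $\delta(C)>0$, put

$$\gamma_i=\begin{pmatrix}1\\(x_i-\bar x_C)/\delta(C)\end{pmatrix}\qquad(i\in C).$$

The entries of $\gamma_i$ lie in $[-1,1]$, and $|\gamma_i|\le\sqrt2$. Given $\lambda,\tau>0$, call a partition of $\{1,\dots,n\}$ *admissible* if its blocks have disjoint hulls and each block satisfies

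$$|C|\,\delta(C)\ge\tau,\qquad\langle\gamma_i\gamma_i^T\rangle_C\succeq\lambda I.\tag{A.3}$$

Let $\mathcal C$ be the family of all blocks of all admissible partitions. It depends on the data only through the decisions.

**Lemma A.2.** *The sets $C\in\mathcal C$ can be assigned distinct nonempty lists of indices from $\{1,\dots,n\}$, with lengths*

$$J(C)\le b\,n|C|\delta(C)^2/\tau^2,\qquad b=(2p+2)\big(1+(2/\lambda)^p\big).$$

*Proof.* First, each $H(C)$ contains a ball of radius $\lambda\delta(C)$. For a unit vector $e$, let $z_i=e^T(x_i-\bar x_C)/\delta(C)$ and $M=\max_{i\in C}z_i$. Then

$$0\le\langle(M-z_i)(1+z_i)\rangle_C=M-\langle z_i^2\rangle_C\le M-\lambda.$$

Thus the support function of $H(C)-\bar x_C$ is at least $\lambda\delta(C)$ in every direction, as required.

Now fix $C$ and an admissible partition containing it, and write $\delta=\delta(C)$. Begin the list with two indices of $C$ whose decisions are at distance $\delta$. They determine a closed ball $U$ of radius $\delta$, centered at the first decision, which contains $H(C)$.

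For every other block $C'$ with a decision in $U$, take a closest pair of points of $H(C)$ and $H(C')$. By Carathéodory's theorem, each point is a convex combination of $p+1$ decisions from its block. Append these $2p+2$ indices. Any closest pair of the two smaller hulls is also a closest pair of $H(C)$ and $H(C')$, so its perpendicular bisector strictly separates the two blocks. The list therefore determines $C$: keep the indices whose decisions lie in $U$ and on the first side of every bisector.

It remains to count the blocks with a decision in $U$, including $C$. Those with $\delta(C')<\delta$ have more than $\tau/\delta$ elements each, so there are at most $n\delta/\tau$ of them. If $\delta(C')\ge\delta$, shrink $H(C')$ by the factor $\delta/\delta(C')$ toward one of its points in $U$. The image lies in $H(C')$, contains a ball of radius $\lambda\delta$, and lies within $2\delta$ of the center of $U$. These images are disjoint, so comparing volumes shows that there are at most $(2/\lambda)^p$ of them. The bound follows because $1\le n\delta/\tau\le n|C|\delta^2/\tau^2$. ∎

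*Proof of Theorem 3.1.* Fix $\lambda\in(0,1)$, and set $\tau=\sqrt{n\kappa}\,\log n$ and $\varepsilon=(\log n)^{-1/4}$.

*Step 1: the fitted partition is admissible.* The number $N$ of states with $\|s_i-s\|_\infty\le h/2$ is binomial, with mean at least $cnh^d\to\infty$ for some $c>0$. By Chebyshev's inequality and (A.1), there is $c'>0$ such that, with probability tending to one,

$$K^*\ge\frac1n\sum_{i=1}^nh^{-2d}K_h(s-s_i)^2\ge\frac{e^{-d/4}N}{nh^{2d}}\ge c'\kappa.$$

Thus A5 gives

$$\min_kn_kd_{nk}/\tau\to\infty\quad\text{in probability}.\tag{A.4}$$

If $\lambda_n\ge\lambda$, the covariance matrix $\Sigma_k$ of the decisions in $C_k$ satisfies

$$\lambda\delta(C_k)^2I\preceq\lambda d_{nk}^2I\preceq\Sigma_k\preceq\delta(C_k)^2I.$$

This gives the second condition in (A.3), because the matrix there is block diagonal with blocks $1$ and $\Sigma_k/\delta(C_k)^2$. It also gives $\delta(C_k)\ge\sqrt\lambda\,d_{nk}$, so the first condition follows from (A.4). The hulls are disjoint because $H(C_k)\subset A_k$. Hence, outside an event of vanishing probability, $\lambda_n\ge\lambda$ implies that every $C_k$ belongs to $\mathcal C$.

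*Step 2: one union bound.* We claim that, with probability tending to one, for every $C\in\mathcal C$,

$$\text{all entries of }\langle\xi_i\gamma_i\gamma_i^T\rangle_C\text{ and }\langle\eta_i\gamma_i\rangle_C\text{ have absolute value at most }\varepsilon\delta(C).\tag{A.5}$$

Apply Lemma A.1 with $r=\varepsilon\delta(C)$, which is at most one for large $n$. By Lemma A.2, the exponent satisfies

$$\frac{\varepsilon^2\delta(C)^2|C|}{4B\kappa}\ge\frac{J(C)(\log n)^{3/2}}{4Bb}\ge2J(C)\log n$$

for large $n$. There are $(p+1)(p+2)$ entries and at most $n^J$ lists of length $J$. So (A.5) fails with conditional probability, and hence with probability, at most

$$2(p+1)(p+2)\sum_{J\ge1}n^Jn^{-2J}=O(1/n).$$

*Step 3: the normal equations.* Suppose that (A.5) holds and $C=C_k\in\mathcal C$, and write $\delta=\delta(C)$. Since $w_i=1+\xi_i$ and $\delta\le\operatorname{diam}\mathcal X$, (A.3) and (A.5) give, for large $n$,

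$$W:=\langle w_i\gamma_i\gamma_i^T\rangle_C\succeq\tfrac\lambda2I,\qquad\langle w_i\rangle_C\le2.$$

In particular, the fit is unique. Let $L$ be the tangent plane of $f_h$ at $\bar x_k$, so that $|f_h(x_i)-L(x_i)|\le\delta\omega(\delta)$ for $i\in C$. Define $\phi=(\phi_0,\phi_1)\in\mathbb R\times\mathbb R^p$ by

$$\alpha_k+\beta_k^Tx-L(x)=\phi_0+\phi_1^T(x-\bar x_k)/\delta.$$

The normal equations are exactly

$$W\phi=\langle\eta_i\gamma_i\rangle_C+\big\langle w_i\big(f_h(x_i)-L(x_i)\big)\gamma_i\big\rangle_C.$$

Therefore

$$\frac{|\phi|}{\delta}\le\frac2\lambda\Big(\sqrt{p+1}\,\varepsilon+2\sqrt2\,\omega(\delta)\Big).\tag{A.6}$$

Put $\rho_k=|\phi|/\delta+\omega(d_{nk})$. For $x\in A_k$ we have $|\beta_k-\nabla f_h(x)|\le\rho_k$. Integrating along the segment from $\bar x_k$ to $x$ gives

$$|\alpha_k+\beta_k^Tx-f_h(x)|\le|\phi_0|+d_{nk}\rho_k\le2d_{nk}\rho_k.$$

By (A.6) and A4, $\max_k\rho_k$ is bounded on the events of Steps 1 and 2 by a quantity that tends to zero in probability. By (A.2), we may replace $f_h$ by $f$. The probability that either error in the theorem exceeds a fixed positive number, or that some fit is not unique, thus has upper limit at most $\limsup_n\mathbb P(\lambda_n<\lambda)$. Let $\lambda\downarrow0$ and use A3. ∎

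## Appendix B. Proof of Theorem 3.2

Let $e_0$ and $e_1$ be the value and gradient errors in Theorem 3.1, and let $R=\operatorname{diam}\mathcal X$. Each $x\in\mathcal X$ lies in some subset, so $\bar F_n(x\mid s)\ge f(x)-e_0$. For every $k$, convexity of $f$ gives

$$\alpha_k+\beta_k^Tx\le f(\bar x_k)+\nabla f(\bar x_k)^T(x-\bar x_k)+e_0+Re_1\le f(x)+e_0+Re_1.$$

Hence $\Delta_n:=\sup_x|\bar F_n(x\mid s)-f(x)|\le e_0+Re_1\to0$ in probability. ∎

## Appendix C. Proof of Theorem 3.3

We have $|\theta_n-\theta^*|\le\Delta_n$, and every $x\in T_n$ satisfies $f(x)\le\theta^*+2\Delta_n$. Given $r>0$, compactness provides $g>0$ such that $f(x)\ge\theta^*+g$ whenever $\operatorname{dist}(x,T^*)\ge r$. So all of $T_n$ lies within $r$ of $T^*$ when $2\Delta_n<g$, an event whose probability tends to one. If $T^*$ is a single point, this one-sided distance equals the Hausdorff distance. ∎

## References

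[1] K. P. Bennett and E. J. Bredensteiner, *Duality and geometry in SVM classifiers*, in Proceedings of the 17th International Conference on Machine Learning, 2000, pp. 57–64.

[2] J. Bettinger, F. Portier, and A. Saumard, *Revisiting local regression: shape regularity, uniform rates, and the limits of random splits*, arXiv:2606.28641, 2026.

[3] R. Bhatia and C. Davis, *A better bound on the variance*, Amer. Math. Monthly, 107 (2000), pp. 353–357.

[4] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone, *Classification and Regression Trees*, Wadsworth, 1984.

[5] P. Chaudhuri, M.-C. Huang, W.-Y. Loh, and R. Yao, *Piecewise-polynomial regression trees*, Statist. Sinica, 4 (1994), pp. 143–167.

[6] A. Dvoretzky, J. Kiefer, and J. Wolfowitz, *Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator*, Ann. Math. Statist., 27 (1956), pp. 642–669.

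[7] L. A. Hannah and D. B. Dunson, *Multivariate convex regression with adaptive partitioning*, J. Mach. Learn. Res., 14 (2013), pp. 3261–3294.

[8] L. A. Hannah, W. B. Powell, and D. B. Dunson, *Semiconvex regression for metamodeling-based optimization*, SIAM J. Optim., 24 (2014), pp. 573–597.

[9] N. Littlestone and M. K. Warmuth, *Relating data compression and learnability*, manuscript, University of California, Santa Cruz, 1986.

[10] A. Nobel, *Histogram regression estimation using data-dependent partitions*, Ann. Statist., 24 (1996), pp. 1084–1105.

[11] A. F. van der Stappen, D. Halperin, and M. H. Overmars, *The complexity of the free space for a robot moving amidst fat obstacles*, Comput. Geom., 3 (1993), pp. 353–373.
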